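# Swapped Imputation Recovers Effect Modification by Covariates a Trial Never Measured, When the Arms Share a Residual Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that borrow from an observational study under covariate mismatch estimate the treatment effect given the trial's covariates. We show how to estimate its dependence on a covariate $V$ that only the observational study recorded. We assume that the law of $V$ given the trial's covariates can be transported from that study. We also assume that the law of the outcome residual does not depend on $V$ or on the arm; it may depend arbitrarily on the trial's covariates. Adding to each outcome a random imputation of the opposite arm's mean then gives a variable that is conditionally independent of treatment. This yields exact randomization tests when the imputation law is known, and the sharp identified set when the control-arm effect of $V$ also transports.

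Suppose further that the effect is a polynomial of degree below $M$ in a scalar index of $V$, which covers every $M$-level covariate, and that the treated mean rises in this index with slope at least $\gamma$. Under boundedness and non-degeneracy conditions, and for fixed $M$ and $\gamma>0$, our estimator attains the metric-entropy rate of the effect class, plus terms for errors in the observational fits. For Hölder classes this is the minimax rate of a trial that recorded $V$. With $G$ equally likely strata, $M$ equally likely levels and Gaussian residuals, the minimax risk is of order $\min\{G/(n\gamma^{2M-2}),(G/n)^{1/M}\}$. Observational outcomes are not needed if $V$ is binary, has an effect bounded away from zero and of the same sign in both arms, and has conditional prevalence bounded away from $0$, $1/2$ and $1$.

## 1 Introduction

A randomized controlled trial (RCT) and an observational study (OS) of the same patient population seldom record the same variables. Write $Z$ for the shared covariates, $U$ for those found only in the RCT, and $V$ for those found only in the OS. Pal, Huling and Asiaee (2026) extended the calibration method of Asiaee et al. (2023) to this setting. Their estimator, MR-OSCAR, imputes $V$ from $Z$ and calibrates OS predictions to the trial. Asiaee and Pal (2026) replace imputation by a learned embedding, and Kwon and Ham (2026) study a related prediction problem. In these papers the target is a function of the trial's covariates, with $V$ averaged out.

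The clinical question is often about $V$ itself. Pal et al. motivate their method by asking which children benefit from an obesity prevention program, and they single out insurance status, the variable they mask in the trial. Answering that question requires the conditional average treatment effect (CATE) given $(U,Z,V)$, which we call the *full CATE*.

The full CATE is generally regarded as out of reach. Knowing the laws of the outcome and of $V$ separately gives only bounds (Cross and Manski, 2002). Colnet et al. (2022) show that linear imputation of a missing effect modifier does not remove the bias it causes in generalization. The usual response is sensitivity analysis (Nguyen et al., 2017; Asiaee, Pal and Huling, 2026). Recent point-identification results draw on other information. Zhao and Wang (2026) assume that the law of the missing covariate given the outcome and the shared covariates is invariant. Lan, Kallus and Chou (2026) unmix trial effects using latent-class probabilities learned from pre-treatment data.

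This paper obtains the full CATE from the shapes of the two arms' outcome distributions. The added assumption is that the residual law, given the trial's covariates, is the same across arms and across values of $V$. Additive homoskedastic errors, as in the simulations of Pal et al., are a special case. The method adds to each participant's outcome a random imputation of the mean outcome *in the other arm*. We prove the following.

1. **Identification and inference.** With the imputation law known, the transformed outcome gives exact randomization tests for any $V$. If the control-arm effect of $V$ transports from the OS, we characterize the identified set (Theorem 1).
2. **No loss of rate.** For bounded, order-preserving effect classes with $M$ coefficients in a non-degenerate index of $V$, the full CATE is estimated at the entropy rate of the class when the slope $\gamma$ is fixed (Theorem 2). No smoothness is required of the baseline outcome, the outcome shift, the residual law or the imputation law. Errors in the OS fits and violations of the assumptions enter as explicit terms.
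3. **The exact price of weak prognosis.** In a stratified Gaussian model, not recording $V$ multiplies the minimax risk by a factor of order $\gamma^{-2(M-1)}$, until the risk saturates at exponent $1/M$ (Theorem 3).
4. **Fewer inputs.** The order restriction can be dropped for a categorical $V$ with separated level probabilities and separated treated means. For a binary $V$, under the conditions stated in the abstract, the OS need not contain outcomes (Theorem 4).

Several ingredients have precedents. Ratios of characteristic functions were used to study effect distributions by Heckman, Smith and Clements (1997) and Bonhomme and Sauder (2011). Our swap is a probabilistic form of the cross-relation in blind channel identification (Xu et al., 1995). Testing independence of treatment and a transformed outcome goes back to Robins and Tsiatis (1991); see also Ding, Feller and Miratrix (2016). There the effect modifiers are observed. Recovering a monotone function from unlinked samples is the subject of Carpentier and Schlüter (2016) and Rigollet and Weed (2019). Exponents like those in Theorem 3 are known for mixtures with a known kernel (Heinrich and Kahn, 2018; Wu and Yang, 2020; Hundrieser et al., 2025). In our problem the kernel is unknown and may change arbitrarily from one covariate value to the next, so it cannot be estimated and removed. Randomization cancels it instead.

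Section 2 gives the setup and the estimator, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Supplementary Material.

## 2 Methods for recovering the full CATE under covariate mismatch

### 2.1 Setup, background, and causal assumptions

The trial provides independent copies $(X_i,A_i,Y_i)$, $i\le n$, where $X=(U,Z)$ and $A\in\{-1,1\}$. The covariate $V$ is never observed in the trial. Expectations refer to the trial population and are conditional on the independent OS sample. The target and the loss are
$$
\tau(x,v)=E\{Y(1)-Y(-1)\mid X=x,V=v\},\qquad
\Delta_2^2(\hat\tau,\tau)=E\{\hat\tau(X,V)-\tau(X,V)\}^2 ,
$$
where the last expectation is over a new participant.

**Assumption 1 (Randomization).** We have $Y=Y(A)$, and $A$ is independent of $(V,Y(1),Y(-1))$ given $X$. The probabilities $\pi_a(x)=P(A=a\mid X=x)$ are known and at least $\rho>0$.

**Assumption 2 (Transport of $V$).** Given $X$, the trial's $V$ has law $K_Z$, the law of $V$ given $Z$ in the OS.

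**Assumption 3 (Common residual law).** There are bounded functions $\mu_1,\mu_{-1}$ and laws $\mathcal E_x$ with finite means such that, for both arms, $Y(a)-\mu_a(X,V)$ has law $\mathcal E_X$ given $(X,V)$.

**Assumption 4 (Transport of control contrasts).** In Assumption 3 one can take $\mu_{-1}(x,v)=\mu^o(z,v)$, the outcome regression among untreated OS records.

Assumptions 1 and 2 are essentially those of Pal et al. Under Assumption 3, $\tau=\mu_1-\mu_{-1}$. The laws $\mathcal E_x$ need not be centered, Gaussian or continuous in $x$, and the residuals of the two potential outcomes may be coupled in any way. Any outcome shift that depends only on $X$ is absorbed into $\mathcal E_x$. Thus Assumption 4 does not restrict the complexity of that shift, and it says nothing about treated OS records.

### 2.2 Baseline methods

If $E\{h(X,V)\mid X\}=0$, then $\tau$ and $\tau+h$ produce the same regression of $Y$ on $(X,A)$. A method based on this regression can separate them only if its function class excludes one of them.

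Some distributional assumption is also necessary. Replacing $Y(1)$ by an independent draw from its law given $X$ leaves the trial data unchanged and removes all dependence of the treated mean on $V$.

### 2.3 Proposed method: swapped imputation

Let $W$ be a specified scalar function of $(Z,V)$ with values in a closed set $\mathcal W\subset[0,1]$. The OS supplies a working conditional law $Q_z$ for $W$, supported on $\mathcal W$. A *candidate* is a pair $f=(m_1,m_{-1})$ of functions of $(x,w)$ with values in $[-1,1]$. Its CATE is $\tau_f=m_1-m_{-1}$.

Draw $\tilde W_i\sim Q_{Z_i}$ independently, and form the *swapped outcome*
$$
T_i^f=Y_i+m_{-A_i}(X_i,\tilde W_i).
$$
The arms are exchanged here, as they are in the weights of the counterfactual mean outcome of Asiaee et al. (2023).

Fix an integer $M\ge2$. Put $\omega=1/(8M)$ and use the $J=4M$ frequencies $t_j=j\omega\le1/2$. Define vectors in $\mathbb C^J$ by
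$$
\phi^f_{a,j}(x)=\int e^{\mathrm i t_jm_a(x,w)}\,Q_z(dw),\qquad
R_{f,j}(x)=\frac{\phi^f_{1,j}(x)}{\phi^f_{-1,j}(x)},\qquad
\Psi^f_{i,j}=\frac{A_i}{\pi_{A_i}(X_i)}\,\frac{e^{\mathrm i t_jT^f_i}}{\phi^f_{-1,j}(X_i)} .
$$
The denominators $\phi^f_{-1,j}$ have real part at least $1/2$. The vector $\Psi_i^f$ is the usual inverse-probability pseudo-outcome, applied to a bounded transform of $T_i^f$.

For a finite set $\mathcal T$ of candidates, let
$$
L_n(f,g)=\frac1n\sum_{i=1}^n\Big[\operatorname{Re}\big\langle\Psi_i^f,(R_g-R_f)(X_i)\big\rangle-\tfrac14\big|(R_g-R_f)(X_i)\big|^2\Big],
$$
$$
\hat f\in\arg\min_{f\in\mathcal T}\max_{g\in\mathcal T}L_n(f,g),\qquad \hat\tau=\tau_{\hat f}. \tag{1}
$$
This is a min–max moment estimator in the style of Dikkala et al. (2020). It does not estimate the residual law.

### 2.4 Examples

*A categorical covariate.* If $V$ has $M$ levels, let $W$ place them on the grid $\{0,1/(M-1),\dots,1\}$ in order of OS risk. Every function of the level is then a polynomial in $W$ of degree below $M$.

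*A general OS-only block.* If $V$ is continuous or high-dimensional, let $W$ be a rescaled OS risk score. An effect that is polynomial in $W$, with coefficients depending on $X$, is a risk-based effect model in the sense of Kent et al. (2020).

## 3 Theory

### 3.1 Identification and exact inference

The first result places no restriction on the type or dimension of $V$.

**Theorem 1.** Suppose that Assumptions 1–3 hold.

(a) Draw $\tilde V_i\sim K_{Z_i}$ independently and set $T_i=Y_i+\mu_{-A_i}(X_i,\tilde V_i)$. Given all the pairs $(X_i,T_i)$, the assignments $A_i$ are independent with probabilities $\pi_a(X_i)$.

(b) Suppose also that Assumption 4 holds, with $K$ and $\mu^o$ known. A bounded function $\tau'$ is compatible with these assumptions and the law of $(X,A,Y)$ if and only if $\mu^o+\tau'$ and $\mu^o+\tau$ have the same law under $K_z$, for almost every $x$.

(c) In the setting of (b), $\tau$ is identified if $\mu_1(x,\cdot)$ is known to be a nondecreasing function of $W$. It is also identified if $V$ has finitely many levels and distinct sets of levels have distinct probabilities under each $K_z$.

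By (a), one can test a hypothesized pair $(\mu_1,\mu_{-1})$ by holding $(X_i,T_i)$ fixed and redrawing the assignments. Any statistic of $(A_i,X_i,T_i)_{i\le n}$ gives a valid finite-sample test. Inverting the tests gives a confidence set for the full CATE.

With discrete $Z$, nothing has to be fitted. Suppose Assumption 4 holds. Suppose also that untreated OS records have $V\sim K_Z$ given $Z$, and residuals independent of $V$ given $Z$. Match each participant to a distinct random untreated donor $(\tilde V_i,\tilde Y_i)$ with the same $Z$. Then
$$
Y_i+\tilde Y_i+1\{A_i=-1\}\,\tau(X_i,\tilde V_i)
$$
is $T_i$ plus conditionally independent noise, so the conclusion of (a) holds for it too.

### 3.2 Function classes and error terms

From now on we impose the scale condition
$$
E(|Y|\mid X,A=-1)\le1. \tag{2}
$$
One may first subtract any fixed function of $X$ from $Y$ and change units. For a polynomial $q$, write $\|q\|=\max_{[0,1]}|q|$.

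**Assumption 5 (Ordered effect class).** All candidates have the same control component $m_{-1}=b$, a working version of $\mu^o$ that is nondecreasing in $w$. There are $\gamma\in[0,1]$ and $\kappa>0$ such that, for every candidate and every $x$:

- (i) $m_1(x,w)-\gamma w$ is nondecreasing on $\mathcal W$;
- (ii) $\tau_f(x,\cdot)$ agrees on $\mathcal W$ with a polynomial of degree below $M$;
- (iii) $\int q^2\,dQ_z\ge\kappa\|q\|^2$ for all polynomials $q$ of degree below $M$.

Condition (i) says that treatment may change the gaps between risk groups but does not reverse their order. Condition (iii) is the usual design condition for polynomial regression on an observed $W$.

Let $d_1$ be the Wasserstein-1 distance. We measure the misfit of a candidate by
$$
\nu_f^2=\inf_{(\mathcal E_x)}\ \max_{a}\ E\,d_1^2\big(\mathcal L\{Y(a)-m_a(X,W)\mid X,V\},\ \mathcal E_X\big).
$$
Under Assumption 3, $\nu_f^2\le\max_aE(m_a-\mu_a)^2$. In general $\nu_f$ also records violations of Assumptions 3 and 4. We measure the error in the imputation law by
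$$
\iota^2=E\,\sup_w\big|P(W\le w\mid X)-Q_Z([0,w])\big|^2 .
$$
Under Assumption 2, $\iota=0$ when $Q$ is estimated exactly, however unpredictable $V$ is. Finally, for $\alpha\in(0,1)$, set
$$
\nu=\min_{f\in\mathcal T}\nu_f,\qquad \ell_n=\frac{\log(2|\mathcal T|/\alpha)}{n},\qquad \xi^2=\nu^2+\iota^2+\ell_n .
$$
Unless stated otherwise, the constants $c,C>0$ depend only on $(M,\kappa,\rho)$.

### 3.3 Risk bound for the full CATE

**Theorem 2.** Under Assumptions 1 and 5 and condition (2), with probability at least $1-\alpha$,
$$
\Delta_2^2(\hat\tau,\tau)\le 8\nu^2+C\min\Big\{\frac{\xi^2}{\gamma^{2M-2}},\ \xi^{2/M}\Big\}. \tag{3}
$$

The first term in the minimum is read as $\infty$ when $\gamma=0$. Assumptions 2–4 are not hypotheses of the theorem. They are what make $\nu$ and $\iota$ small, so (3) is also a sensitivity bound.

**Corollary 1.** Suppose that Assumptions 1–4 and (2) hold. Let $\mathcal F$ be a class that satisfies Assumption 5 with $\gamma>0$ and contains $(b+\tau,b)$. Let $\mathcal T\subset\mathcal F$ be an $\epsilon$-net in the supremum norm. With probability at least $1-\alpha$,
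$$
E\sup_{w\in\mathcal W}(\hat\tau-\tau)^2(X,w)\le \frac{C}{\gamma^{2M-2}}\big\{\epsilon^2+\ell_n+E(b-\mu^o)^2+\iota^2\big\}.
$$

The supremum makes the bound useful in populations where $V$ is distributed differently. To see the resulting rates, write $\tau(x,w)=\sum_{k<M}\theta_k(x)w^k$, and fix $\gamma$, $\alpha$ and the bounds defining each class.

*Hölder effects.* If the $\theta_k$ lie in a $\beta$-Hölder ball on $[0,1]^d$, then one can take $\log|\mathcal T|\lesssim\epsilon^{-d/\beta}$. The trial's contribution to the bound is of order $n^{-2\beta/(2\beta+d)}$. Recording $V$ cannot improve this worst-case rate, because the submodel in which only $\theta_0$ varies is ordinary nonparametric regression (Stone, 1982).

*Sparse linear effects.* Let $X\in[-1,1]^p$, and let the $\theta_k$ be affine with at most $s$ nonzero, bounded coefficients in total. The trial's contribution is at most of order $s\log(2pn)/n$.

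The exact confidence set shrinks at the same rate in the second example.

**Corollary 2.** Suppose that Assumptions 1–4 and (2) hold, that $b=\mu^o$, and that $Q_Z$ is the true conditional law of $W$. Let $\mathcal F$ satisfy Assumption 5 and contain $(b+\tau,b)$, and let $\mathcal T\subset\mathcal F$ be a $1/n$-net in the supremum norm. Let $\mathcal C$ be the set of $f\in\mathcal F$ whose randomization $p$-value, for the statistic $\max_{g\in\mathcal T}L_n(f,g)$, exceeds $\alpha$.

Then $\mathcal C$ contains $(b+\tau,b)$ with probability at least $1-\alpha$. Also, with probability at least $1-\alpha$,
$$
\sup_{f\in\mathcal C}\Delta_2^2(\tau_f,\tau)\le C\min\{\ell_n\gamma^{-(2M-2)},\ \ell_n^{1/M}\}.
$$

### 3.4 The price of a weakly prognostic covariate

Both branches of (3) are unavoidable. Consider the following stratified model.

- $X$ is uniform on $G\le n$ strata, and randomization is 1:1.
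- $V=W$ is uniform on the $M$-point grid and independent of $X$.
- The control mean $b$ is known, nondecreasing in $w$, and bounded by $1/2$.
- Residuals are $N(0,1/4)$.
- The treated mean $m_1$ is any function with values in $[-1,1]$ that satisfies Assumption 5(i).

**Theorem 3.** There is $\gamma_M>0$ such that, for all $\gamma\in[0,\gamma_M]$,
$$
\inf_{\hat\tau}\sup_{m_1}E\,\Delta_2^2(\hat\tau,\tau)\asymp\min\Big\{\frac{G}{n\gamma^{2M-2}},\ \Big(\frac Gn\Big)^{1/M}\Big\},
$$
with constants depending only on $M$. One estimator attains the upper bound simultaneously for all residual laws allowed by Assumption 3 and (2).

With $V$ recorded, the risk is of order $G/n$. In this model $V$ cannot be predicted from $Z$ at all. The cost of omitting it is governed by how strongly it separates outcomes and by how many levels it has.

### 3.5 Dropping the order restriction or the observational outcomes

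**Theorem 4.** Suppose that Assumption 1 and (2) hold, and let $\gamma,\kappa\in(0,1]$. Replace Assumption 5 by either of the following conditions, required for every $x$ and every candidate.

(a) *No order restriction.* The set $\mathcal W$ is the $M$-point grid, and all candidates share one control component. The masses of $Q_z$ are at least $\kappa$ and differ pairwise by at least $\kappa$. The $M$ values of $m_1(x,\cdot)$ differ pairwise by at least $\gamma$.

(b) *No observational outcomes.* We have $M=2$ and $W=V\in\{0,1\}$, and $p=Q_z(\{1\})$ satisfies $p(1-p)|1-2p|\ge\kappa$. The two contrasts $m_a(x,1)-m_a(x,0)$, $a=\pm1$, have the same sign and absolute values at least $\gamma$. Both the control component and this sign may vary across candidates.

Then the estimator (1) satisfies $\Delta_2^2(\hat\tau,\tau)\le C\xi^2$ with probability at least $1-\alpha$, where $C$ now also depends on $\gamma$.

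In case (b), Assumptions 1–3 are enough to make the misfit vanish at the true pair. The OS supplies only the prevalence of $V$ given $Z$, so confounding of its outcomes is irrelevant. The class $\mathcal T$ must now approximate the control contrast as well as the effect.

Part (b) does not extend to all categorical covariates, even when the order is known. Take four equally likely levels, and let $B_c$ be uniform on $\{0,c\}$. Consider these two models, where the terms in each residual are independent.

| Control means | Treated means | Residual | Full CATE |
|---|---|---|---|
| $(0,1,4,5)$ | $(0,2,4,6)$ | $N(0,1)+B_{1/2}$ | $(0,1,0,1)$ |
| $(0,\frac12,1,\frac32)$ | $(0,\frac12,2,\frac52)$ | $N(0,1)+B_4$ | $(0,0,1,1)$ |

In both models the control outcome is distributed as the independent sum $N(0,1)+B_{1/2}+B_4+B_1$. The treated outcome is the same sum with $B_2$ in place of $B_1$. The trial data agree and the full CATEs differ, so the control contrasts from the OS are needed here.

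## 4 Discussion

Under a common residual law, a trial carries information about effect modifiers that it did not record. For the ordered classes of Theorem 2, with a fixed positive slope and accurate OS fits, that information preserves the complete-data entropy rate. Untreated OS records suffice, which is the data layout of the application in Pal et al.

The results have clear limits. Assumption 3 is substantive. It fails if treatment or $V$ changes the residual spread, and it generally fails for binary outcomes. An empty confidence set is evidence against the model, but not every violation can be detected. Theorem 3 shows that the method needs a large trial when $V$ is weakly prognostic or has many levels, and that no other method avoids this in the worst case.

We have proved sharp dependence on $\gamma$ only in the stratified model, and we do not claim that the OS error terms are optimal. The estimator (1) searches a net and may be expensive to compute, although the search separates across strata for product classes. We report no simulations or data analysis.

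## Supplementary Material: Proofs of Theorems

For a $\mathbb C^J$-valued function $h$ of $X$, write $\|h\|_2^2=E|h(X)|^2$. Products of vectors are taken coordinatewise.

### Proof of Theorem 1

(a) Given $X=x$ and $A=a$, the variable $T$ is distributed as
$$
\mu_a(x,V)+\mu_{-a}(x,\tilde V)+\varepsilon ,
$$
where $V,\tilde V\sim K_z$ and $\varepsilon\sim\mathcal E_x$ are independent. Exchanging $V$ and $\tilde V$ shows that this law does not depend on $a$. Hence $T$ is independent of $A$ given $X$. Independence across participants gives the claim.

(b) If the two laws agree, keep $\mathcal E_x$ and replace $\tau$ by $\tau'$. The law of the data is unchanged.

Conversely, fix $x$. The characteristic function of the outcome in arm $a$ is the product of those of $\mathcal E_x$ and $\mu_a(x,V)$. Near zero neither factor vanishes. The ratio of the treated to the control characteristic function therefore determines, near zero, the ratio of the characteristic functions of $\mu^o+\tau$ and $\mu^o$. The latter function is known. Since $\mu^o+\tau$ is bounded, its characteristic function is entire, so its law is determined.

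(c) Let $m$ and $m'$ be nondecreasing functions of $W$ with the same law. For each rational $y$, the events $\{m>y\}$ and $\{m'>y\}$ are nested and equally likely. Hence $m=m'$ almost surely. In the second case, the sets of levels on which $m=y$ and $m'=y$ are equally likely, so they coincide for every $y$. ∎

### Two lemmas

The first lemma shows that $R_f$ can be learned without learning the residual law.

**Lemma 1.** Suppose that Assumption 1 and (2) hold. Suppose that either $\mathcal W$ has $M$ points or every candidate component is monotone in $w$. Fix $f_0\in\mathcal T$ and put $\xi_0^2=\nu_{f_0}^2+\iota^2+\ell_n$. With probability at least $1-\alpha$,
$$
\max_{g\in\mathcal T}L_n(f_0,g)\le C\xi_0^2,\qquad
\|R_f-R_{f_0}\|_2^2\le16L_n(f,f_0)+C\xi_0^2\quad\text{for all }f\in\mathcal T. \tag{4}
$$
On this event, $\|R_{\hat f}-R_{f_0}\|_2^2\le C\xi_0^2$.

*Proof.* **Step 1: The conditional moment.** Let $H_{a,j}(x)=E(e^{\mathrm i t_jY}\mid X=x,A=a)$. Averaging over the assignment and the imputation gives
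$$
E(\Psi^f\mid X)=H_1-H_{-1}R_f .
$$
By (2) and $\cos y\ge1-|y|$,
$$
\operatorname{Re}H_{-1,j}\ge\tfrac12 . \tag{5}
$$
Also $|H_{a,j}|\le1$, $|R_{f,j}|\le2$ and $|\Psi^f|\le2\sqrt J/\rho$.

**Step 2: The misfit of $f_0$.** Write $f_0=(m_1,m_{-1})$ and $\phi_a=\phi_a^{f_0}$. Take any family $(\mathcal E_x)$, and let $\psi(x)$ be the vector of its characteristic function at the $t_j$. Let $d_{1,a}$ denote the distance that appears for arm $a$ in the definition of $\nu_{f_0}$. The map $y\mapsto e^{\mathrm i t_jy}$ is $t_j$-Lipschitz, so Assumption 1 gives
$$
\big|H_{a,j}-\psi_j\,E(e^{\mathrm i t_jm_a(X,W)}\mid X)\big|\le t_jE(d_{1,a}\mid X).
$$
The function $m_a(x,\cdot)$ has total variation at most $2M$ on $\mathcal W$. Integration by parts gives
$$
\big|E(e^{\mathrm i t_jm_a(X,W)}\mid X)-\phi_{a,j}\big|\le2Mt_j\sup_w\big|P(W\le w\mid X)-Q_Z([0,w])\big|.
$$
Since $\phi_1=R_{f_0}\phi_{-1}$,
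$$
e:=H_1-H_{-1}R_{f_0}=(H_1-\psi\phi_1)-R_{f_0}(H_{-1}-\psi\phi_{-1}).
$$
Taking the infimum over $(\mathcal E_x)$ yields $\eta:=\|e\|_2\le C(\nu_{f_0}+\iota)$.

**Step 3: Concentration.** For a pair $(f,g)$, put $D=\|R_g-R_f\|_2$. The summands of $L_n(f,g)$ are bounded by $C$ and have variance at most $CD^2$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ all pairs satisfy
$$
|L_n(f,g)-EL_n(f,g)|\le D^2/8+C\ell_n .
$$

**Step 4: The two inequalities.** If $f=f_0$, then $EL_n(f_0,g)\le\eta D-D^2/4$. Therefore
$$
L_n(f_0,g)\le\eta D-D^2/8+C\ell_n\le2\eta^2+C\ell_n .
$$
If $g=f_0$, then $E(\Psi^f\mid X)=e+H_{-1}(R_{f_0}-R_f)$. By (5), $EL_n(f,f_0)\ge D^2/2-\eta D-D^2/4$. Therefore
$$
L_n(f,f_0)\ge D^2/8-\eta D-C\ell_n\ge D^2/16-4\eta^2-C\ell_n .
$$
This proves (4). The last claim follows from $L_n(\hat f,f_0)\le\max_gL_n(f_0,g)$. ∎

The second lemma converts closeness at a few low frequencies into closeness of effects. It is a quantitative form of the classical sign-change argument (Karlin and Studden, 1966).

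**Lemma 2.** Let $m,m':\mathcal W\to[-1,1]$ be such that $m(w)-\gamma w$ and $m'(w)-\gamma w$ are nondecreasing, where $\gamma\in[0,1]$. Suppose that $m-m'$ agrees on $\mathcal W$ with a polynomial $q$ of degree below $M$, and that $Q$ satisfies Assumption 5(iii). Then
$$
\max_{1\le j\le M}\Big|\int\big(e^{\mathrm i t_jm}-e^{\mathrm i t_jm'}\big)\,dQ\Big|\ \ge\ c\,\|q\|\,(\gamma+\|q\|)^{M-1}. \tag{6}
$$

*Proof.* Assume $q\ne0$. Assumption 5(iii) gives $\|q\|\le2/\sqrt\kappa$.

**Step 1: Separating points.** Split $\{w\in\mathcal W:q(w)\ne0\}$ into consecutive nonempty blocks $I_0<\dots<I_k$ on which $q$ has constant, alternating signs. Between $I_{l-1}$ and $I_l$ there is a root $w_l$ of $q$. Hence $k\le M-1$.

Put $\bar m=m-\gamma w$ and $\bar m'=m'-\gamma w$. The function that is the larger of these two on $I_{l-1}$ is the smaller on $I_l$. By monotonicity there is $c_l\in[-2,1]$ such that both functions are at most $c_l$ on $I_0,\dots,I_{l-1}$, and at least $c_l$ on $I_l,\dots,I_k$. Set $y_l=c_l+\gamma w_l\in[-2,2]$.

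Take $w$ in a block and $u\in[0,1]$, and let $y=m'(w)+uq(w)\in[-1,1]$. Then
$$
y-y_l=\{\bar m'(w)+uq(w)-c_l\}+\gamma(w-w_l).
$$
Both terms have, weakly, the sign of $w-w_l$. The point $c_l$ does not lie strictly between $\bar m(w)$ and $\bar m'(w)$. Hence, for $u\in[1/4,3/4]$,
$$
|y-y_l|\ge\tfrac14|q(w)|+\gamma|w-w_l| . \tag{7}
$$

**Step 2: A trigonometric test function.** Choose $r\in\{0,1\}$ so that $k+r$ is odd, and define
$$
h(y)=\pm\cos^r(\omega y)\prod_{l=1}^k\sin\{\omega(y-y_l)\}.
$$
For $y\in[-1,1]$ the cosine is at least $1/2$. Each sine has the sign of $y-y_l$ and absolute value at least $\omega|y-y_l|/2$. By Step 1, the overall sign can be chosen so that $q(w)\,h(m'(w)+uq(w))\ge0$ for all $w\in\mathcal W$ and $u\in[0,1]$.

Expanding the product gives $h(y)=\sum_j a_je^{\mathrm i j\omega y}$, where $j$ is odd, $|j|\le M$ and $\sum_j|a_j|\le1$. So $h$ has the primitive $F(y)=\sum_ja_je^{\mathrm i j\omega y}/(\mathrm i j\omega)$. It follows that $|\int\{F(m)-F(m')\}\,dQ|$ is at most $\omega^{-1}$ times the left side of (6). On the other hand, by (7),
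$$
\int\{F(m)-F(m')\}\,dQ=\int q\int_0^1h(m'+uq)\,du\,dQ\ \ge\ c\int|q|\prod_{l=1}^k\big(|q|+\gamma|w-w_l|\big)\,dQ .
$$

**Step 3: A set of positive mass.** By Assumption 5(iii), the set where $|q|\ge\sqrt{\kappa/2}\,\|q\|$ has $Q$-mass at least $\kappa/2$. Since $q(w_l)=0$ and $\|q'\|\le C\|q\|$, we have $|w-w_l|\ge c$ on this set. The last integral is therefore at least $c\|q\|(\gamma+\|q\|)^k$. Finally, $k\le M-1$ and $\gamma+\|q\|\le C$, which gives (6). ∎

### Proof of Theorem 2 and Corollary 1

Let $f_0$ minimize $\nu_f$ over $\mathcal T$. Means differ by at most the Wasserstein-1 distance, so $|\tau-\tau_{f_0}|\le d_{1,1}+d_{1,-1}$ for any family $(\mathcal E_x)$. Hence $\Delta_2^2(\tau_{f_0},\tau)\le4\nu^2$.

Let $q_x=(\hat\tau-\tau_{f_0})(x,\cdot)$ and $D(x)=|(R_{\hat f}-R_{f_0})(x)|$. The candidates share their control component and $|\phi_{-1,j}|\le1$, so $|\phi_1^{\hat f}-\phi_1^{f_0}|\le D$. Lemma 2 gives
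$$
\|q_x\|\le CD(x)\gamma^{-(M-1)}\qquad\text{and}\qquad\|q_x\|\le CD(x)^{1/M}.
$$
Square these bounds and integrate, using Jensen's inequality for the second:
$$
E\|q_X\|^2\le C\min\big\{\|D\|_2^2\,\gamma^{-(2M-2)},\ \|D\|_2^{2/M}\big\}. \tag{8}
$$
Lemma 1 gives $\|D\|_2^2\le C\xi^2$. The triangle inequality then yields (3).

For Corollary 1, take instead a net point $f_0$ within $\epsilon$ of $(b+\tau,b)$. Assumptions 3 and 4 give $\nu_{f_0}^2\le2\epsilon^2+2E(b-\mu^o)^2$. Apply Lemma 1 and (8) to this $f_0$, and use $\sup|\tau_{f_0}-\tau|\le\epsilon$. ∎

### Proof of Corollary 2

The statistic depends only on $(A_i,X_i,T_i^f)_{i\le n}$, so coverage follows from Theorem 1(a).

For the size of $\mathcal C$, fix $f$ and $g$, and redraw the assignments as $A_i^*$ with the $T_i^f$ held fixed. The $i$th summand of the redrawn criterion $L_n^*$ is
$$
c_i\,A_i^*/\pi_{A_i^*}(X_i)-d_i^2/4,\qquad d_i=|(R_g-R_f)(X_i)|,\quad |c_i|\le2\sqrt J\,d_i .
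$$
The multiplier $A_i^*/\pi_{A_i^*}$ has mean zero and is bounded by $1/\rho$. With $\lambda=\rho^2/(8J)$, Hoeffding's lemma gives $E^*\exp\{\lambda nL_n^*(f,g)\}\le1$. By a union bound over $g$, every $f\in\mathcal C$ satisfies $\max_gL_n(f,g)\le\ell_n/\lambda$.

Let $f'$ and $f_0$ be net points within $1/n$ of $f$ and of the true pair. The map $f\mapsto L_n(f,g)$ is $C$-Lipschitz in the supremum norm, so $L_n(f',f_0)\le C\ell_n$. Here $\iota=0$ and $\nu_{f_0}\le1/n$. On the event (4) we therefore have $\|R_{f'}-R_{f_0}\|_2^2\le C\ell_n$. The argument leading to (8) applies to $f'$, and the net errors are of smaller order. ∎

### Proof of Theorem 3

**Upper bound.** In stratum $x$, let
$$
\hat H_{a,j}(x)=\frac{2G}{n}\sum_{i}1\{X_i=x,A_i=a\}\,e^{\mathrm i t_jY_i}.
$$
This estimator is unbiased for $H_{a,j}(x)$ and has variance at most $2G/n$. Choose $\hat f$ in each stratum to minimize $|\hat H_1-R_f\hat H_{-1}|$ over the compact set of admissible treated means.

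Let $f^*$ be the true pair and $e=|\hat H_1-H_1|+|\hat H_{-1}-H_{-1}|$. We have $H_1=R_{f^*}H_{-1}$. By (5) and $|R_{f,j}|\le2$,
$$
\tfrac12|R_{\hat f}-R_{f^*}|\le|H_1-R_{\hat f}H_{-1}|\le|\hat H_1-R_{f^*}\hat H_{-1}|+2e\le4e .
$$
Thus $E\|R_{\hat f}-R_{f^*}\|_2^2\le CG/n$. The bound (8) and Jensen's inequality finish the proof. The residual law entered only through Assumption 3 and (2).

**Lower bound.** For $\Gamma\in(0,1/2]$ and $\vartheta\in[\pi/3,2\pi/3]$, consider the points
$$
\Gamma\cos\{(\vartheta+2\pi k)/M\},\qquad k=0,\dots,M-1 .
$$
Two of them can coincide only if $\vartheta$ is a multiple of $\pi$. By compactness and continuity, their gaps are at least $c_M\Gamma$, and their order does not change with $\vartheta$. Let $m_\vartheta$ assign them to the grid in increasing order. It is admissible if $c_M\Gamma\ge\gamma$. The point with $k=0$ shows that
$$
\int(m_\vartheta-m_{\vartheta'})^2\,dQ\ge c\,\Gamma^2(\vartheta-\vartheta')^2. \tag{9}
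$$

Expand the powers of the cosine in exponentials and sum over $k$. This shows that $\int m_\vartheta^j\,dQ$ does not depend on $\vartheta$ for $j<M$, and that the first moment is zero. For $j\ge M$, the $j$th moments at $\vartheta$ and $\vartheta'$ differ by at most $j\Gamma^j|\vartheta-\vartheta'|$.

Let $p_\vartheta$ be the density of twice the treated outcome, and let $\varphi$ be the standard normal density. Jensen's inequality gives $p_{\vartheta'}\ge e^{-1/2}\varphi$. The Hermite expansion of $p_\vartheta/\varphi$ and Parseval's identity then give
$$
\chi^2(p_\vartheta,p_{\vartheta'})\le e^{1/2}\sum_{j\ge M}\frac{j^2(2\Gamma)^{2j}}{j!}(\vartheta-\vartheta')^2\le C\,\Gamma^{2M}(\vartheta-\vartheta')^2 .
$$

Put $\epsilon=\sqrt{G/n}\le1$ and $\gamma_M=\min(c_M/2,1)$. Choose
$$
\Gamma=\max\{\gamma/c_M,\ \epsilon^{1/M}/2\},\qquad \vartheta=\pi/3,\qquad \vartheta'=\vartheta+c_0\,\epsilon/\Gamma^M .
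$$
For a small enough $c_0$ depending on $M$, we have $\vartheta'\le2\pi/3$.

In each stratum let the treated mean be $m_\vartheta$ or $m_{\vartheta'}$. Two such models that differ in one stratum have Kullback–Leibler divergence at most $(n/2G)\,Cc_0^2\epsilon^2\le1/2$, after reducing $c_0$ if necessary. Assouad's lemma (Tsybakov, 2009, Section 2.7) and (9) bound the minimax risk below by $c\,\epsilon^2/\Gamma^{2M-2}$. This is the stated order. ∎

### Proof of Theorem 4

Lemma 1 applies in both cases. As in the proof of Theorem 2, it is enough to show that, for all candidates $f,f'$ and all $x$,
$$
\max_{w\in\mathcal W}|\tau_f-\tau_{f'}|(x,w)\le CD,\qquad D=|(R_f-R_{f'})(x)|. \tag{10}
$$
We suppress $x$ below.

(a) If $m_1$ and $m_1'$ order the levels in the same way, relabel the grid in that order and apply Lemma 2. Assumption 5(iii) holds, with a constant depending on $M$ and $\kappa$, because all masses are at least $\kappa$.

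If the orders differ, then $m_1$ and $m_1'$ have different laws under $Q$. Indeed, each law has $M$ distinct atoms, and the mass of an atom identifies its level. The difference of the two laws is a nonzero signed measure of total mass zero on at most $2M$ points of $[-1,1]$. By the Vandermonde determinant, its Fourier transform cannot vanish at all of $t_1,\dots,t_{2M-1}$. For each pair of distinct orders, the allowed triples $(m_1,m_1',Q)$ form a compact set. Hence $D\ge c$, and (10) follows from boundedness.

(b) **Step 1: From frequencies to cumulants.** Let $P_a$ and $P_a'$ be the laws of $m_a$ and $m_a'$ under $Q$. Put $\Lambda=P_1*P_{-1}'$ and $\Lambda'=P_{-1}*P_1'$. Their Fourier transforms differ by at most $D$ at each $t_j$. Together they have at most eight atoms, all in $[-2,2]$.

For $k\le3$, write $y^k=F_k(e^{\mathrm i\omega y})$, where $F_k(\zeta)=\{\operatorname{Log}\zeta/(\mathrm i\omega)\}^k$. The images of the atoms lie in the disc $|\zeta-1|\le1/8$. On this disc $F_k$ is analytic and its first seven derivatives are bounded by $C$. By the Hermite–Genocchi formula, the divided differences of $F_k$ at these points are bounded by $C$.

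Newton's interpolation formula therefore gives a polynomial in $e^{\mathrm i\omega y}$, of degree at most seven and with bounded coefficients, that equals $y^k$ at every atom. So the first three moments of $\Lambda$ and $\Lambda'$ differ by at most $CD$. The same is then true of their first three cumulants.

Let $\lambda_+$ and $\lambda_-$ be the treated and control contrasts of $f$, and put $\theta=\lambda_+-\lambda_-$. Use primes for $f'$. Cumulants add under convolution, and the second and third Bernoulli cumulants are $p(1-p)$ and $p(1-p)(1-2p)$. Thus
$$
\Big|\int(\tau_f-\tau_{f'})\,dQ\Big|\le CD,\qquad
\big|(\lambda_+^k-\lambda_-^k)-(\lambda_+'^{\,k}-\lambda_-'^{\,k})\big|\le CD\quad(k=2,3). \tag{11}
$$
Since $\theta=\tau_f(1)-\tau_f(0)$, it remains to prove that $|\theta-\theta'|\le CD$.

**Step 2: All four contrasts have the same sign.** Put
$$
s_k=\lambda_+^k+\lambda_-'^{\,k},\qquad s_k'=\lambda_+'^{\,k}+\lambda_-^k .
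$$
Then $s_1-s_1'=\theta-\theta'$, and (11) bounds $|s_2-s_2'|$ and $|s_3-s_3'|$ by $CD$. By symmetry we may assume that the contrasts are positive and that $s_1'\ge s_1$.

The power sums of two numbers satisfy $s_1^3-3s_1s_2+2s_3=0$. Subtracting the primed identity gives
$$
(s_1-s_1')(s_1^2+s_1s_1'+s_1'^2-3s_2)=3s_1'(s_2-s_2')-2(s_3-s_3').
$$
The second factor on the left is at least $3(s_1^2-s_2)=6\lambda_+\lambda_-'\ge6\gamma^2$. Hence $|\theta-\theta'|\le CD$.

**Step 3: The contrasts of $f$ and $f'$ have opposite signs.** If $\theta\theta'\ge0$, the case $k=2$ of (11) gives
$$
CD\ge\big|\theta(\lambda_++\lambda_-)-\theta'(\lambda_+'+\lambda_-')\big|\ge2\gamma(|\theta|+|\theta'|).
$$
If $\theta\theta'<0$, use $\lambda_+^3-\lambda_-^3=\theta(\lambda_+^2+\lambda_+\lambda_-+\lambda_-^2)$, where the second factor is at least $3\gamma^2$. The case $k=3$ of (11) then gives $CD\ge3\gamma^2(|\theta|+|\theta'|)$. In both cases $|\theta-\theta'|\le CD$, which proves (10). ∎
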